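# Stochastic Approximation under Simultaneous Heavy Tails and Long Memory: Optimal Rates and the Limits of Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise in stochastic approximation (SA) is independent and symmetric, clipping and related methods remove the effect of heavy tails. We show that once the noise also has long memory, no method can do so. We study root finding for a strongly monotone operator under moving-average noise with tail index $\alpha\in(1,2)$ and coefficients of order $j^{-b}$. The model includes FARIMA processes with stable, Pareto or Student innovations. Let $\nu=b-1/\alpha$. For $0<\nu<1/2$, the smallest error that $k$ queries can guarantee with probability $1-\rho$ has exact order
$$(k\log^2k)^{-\nu}\,\rho^{-2/(\alpha(2+\nu))},$$
for $\rho$ down to a small negative power of $k$. The lower bound covers every algorithm, even one that knows the law of the noise. Under long memory, the unmodified iteration therefore has optimal mean error up to a factor $\log^{2\nu}k$. We construct an algorithm that attains the bound, and show that the rate $k^{-1/2}$ is attainable exactly when $b\ge 1/2+1/\alpha$.

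## I. Introduction

Stochastic approximation locates the zero of an operator from noisy evaluations. Chandak, Yadav, Özgür and Bambos [1] recently gave finite-time bounds for it under two kinds of noise: independent noise with infinite variance, and long-range dependent (LRD) noise with finite variance. Each slows the iteration polynomially. They observe that applications typically present both features at once, and they propose the study of clipping and normalization as future work.

This raises the question of whether the slowdown belongs to the algorithm or to the problem. For either feature alone, much is known. Under independent symmetric noise, robust methods essentially recover the error $k^{-1/2}$, with logarithmic dependence on the confidence level [4]. Under Gaussian long memory, the rate of the sample mean cannot be improved [6]. One might expect that, with both features present, a good algorithm would remove the cost of the tails and pay only for the memory.

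We prove that this is false, and determine what can be achieved.

### A. Our Contributions

Let $\eta_k=\sum_{j\ge0}a_j\xi_{k-j}$, where the innovations $\xi_j$ have tail index $\alpha\in(1,2)$ and $a_j$ decays as $j^{-b}$, with $b>1/\alpha$. Long memory is the case $b<1$. Put
$$\nu=b-\frac1\alpha,\qquad r_k=(k\log^2k)^{-\nu},\qquad \alpha^*=\alpha\Big(1+\frac\nu2\Big).$$

- **A lower bound for all algorithms.** In the worst case, the error exceeds $Ar_k$ with probability at least $cA^{-\alpha^*}$. For every $b$, this rules out the logarithmic dependence on confidence that motivates clipping.
- **A matching algorithm.** For $\nu<1/2$, which includes the whole long-memory range, one algorithm attains both the rate $r_k$ and the exponent $\alpha^*$. It needs neither the horizon nor the confidence level.
- **A sharp threshold.** Mean error $\mathcal O(k^{-1/2})$ is attainable if and only if $b\ge1/2+1/\alpha$. Summable coefficients are not enough.

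For FARIMA noise the optimal exponent is thus discontinuous in the memory parameter. With symmetric stable innovations it equals $1/2$ without memory, and it is below $1-1/\alpha$ for every positive differencing order.

### B. Related Work

The closest work on SA is [1], which follows the asymptotic analysis in [2]. It proves upper bounds for the unmodified iteration, and neither of its noise models contains ours. Nonlinear methods for independent heavy-tailed noise are studied in [3], [4]. Lower bounds for bounded dependent noise appear in [12].

Our lower bound is also a result on estimating the location of a time series. With finite variance, efficiency theory for this problem is given in [6], [7]. For infinite-variance moving averages [5], averages of a fixed bounded function of the observations generically fluctuate at the following orders (see also [11]):

- $k^{1/\alpha-b}$ for $b<1$ [8];
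- $k^{1/(\alpha b)-1}$ for $1<b<2/\alpha$ [9];
- $k^{-1/2}$ for $b>2/\alpha$ [10].

These theorems describe particular statistics. They leave open whether a method that first inverts the filter could do polynomially better. Our results show that it cannot when $b<1$, and that it can when $1<b<2/\alpha$. We are not aware of an earlier determination of the optimal rate for this location problem.

We use several classical ideas: two-point lower bounds for linear functionals [13], prewhitening before clipping [14], extrapolation with polynomials of logarithmic degree [15], and a correction of the type of Aitken's $\Delta^2$ process [16]. Theorem 1 is a benchmark, proved by the noise averaging of [1].

### C. Outline and Notation

Section II sets up the problem and Section III states the results. Section IV presents the main lemmas and the algorithm. Section V gives applications, Section VI concludes, and the appendices contain the proofs.

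Constants $c,C>0$ may change from line to line. They depend only on $d,\mu,L,R$, the noise law and fixed tuning parameters. We write $\|\cdot\|$ for the Euclidean norm, $*$ for causal convolution, $\mathbf 1$ for the all-ones vector, and $\mathrm{TV}$ for the total variation distance between laws. The map $\mathrm{clip}_\tau$ projects each coordinate onto $[-\tau,\tau]$.

## II. Problem Formulation

**Assumption 1.** The operator $F:\mathbb R^d\to\mathbb R^d$ is $\mu$-strongly monotone and $L$-Lipschitz, and its zero satisfies $\|x^*\|\le R$.

Let $\mathcal F$ be the class of such operators. Put $\zeta=\mu/L^2$ and $\lambda=\sqrt{1-\mu^2/L^2}$. Then $x\mapsto x-\zeta F(x)$ is a $\lambda$-contraction with fixed point $x^*$ [1, Lemma 1].

At each time $k\ge0$, an *algorithm* chooses a point $x_k$ and observes $F(x_k)+\eta_k$. The query $x_k$ and the estimate $\hat x_k$ may be any measurable functions of the earlier observations and an independent random seed. This includes clipping, normalization, momentum, medians and filtering. The minimax mean error is
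$$\mathcal R_k=\inf_{\text{algorithms}}\ \sup_{F\in\mathcal F}\ \mathbb E\|\hat x_k-x^*\|.$$
The law of the noise is fixed, and the algorithm may depend on it.

## III. Noise Model and Results

### A. Heavy-Tailed Noise with Power-Law Memory

The noise is the stationary process $\eta_k=\sum_{j\ge0}a_j\xi_{k-j}$, with real $a_j$ and $\xi_j\in\mathbb R^d$.

**Assumption 2 (Heavy tails).** The coordinates of the $\xi_j$, $j\in\mathbb Z$, are i.i.d. with mean zero and a density $f$ of bounded variation. For some $\alpha\in(1,2)$ and $s_0>0$,
$$f(x)\le C|x|^{-1-\alpha}\quad(x\ne0),\qquad f(x)\ge c\,x^{-1-\alpha}\quad(x\ge s_0).$$

Symmetric stable, centered Pareto and Student laws of index $\alpha$ satisfy this assumption.

**Assumption 3 (Power-law memory).**

a) There is $\bar a\in\ell^1$ with $a*\bar a=(1,0,0,\dots)$.

b) We have $a=\psi*g$, where $\psi$ decays geometrically and $\sum_j\psi_j=1$. For large $j$, $g_j>0$ and $g_{j+1}/g_j=\varrho(1/j)$. Here $\varrho$ is holomorphic near $0$, $\varrho(z)=1-bz+\mathcal O(z^2)$, and $b>1/\alpha$.

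This covers every causal invertible FARIMA filter with differencing order $1-b\in(0,1-1/\alpha)$. There $\psi$ is the normalized ARMA part and $\varrho(z)=(1+(1-b)z)/(1+z)$.

It also covers $a_j=(1+j)^{-b}$ for every $b>1/\alpha$. Indeed, by Kaluza's theorem [18], the inverse of a positive log-convex sequence has $\bar a_j\le0$ for $j\ge1$. Positivity of $\sum_j a_jx^j$ on $[0,1)$ then gives part a).

### B. The Unmodified Iteration

**Theorem 1.** Suppose Assumptions 1–3 hold with $b<1$. Let $x_0=0$ and
$$x_{k+1}=x_k-\frac{\beta}{k+K_0}\big(F(x_k)+\eta_k\big),$$
where $\beta\ge\zeta/(1-\lambda)$ and $K_0\ge\beta/\zeta$. Then, for all $k\ge1$ and $A>0$,
$$\mathbb P\big(\|x_k-x^*\|\ge Ak^{-\nu}\big)\le CA^{-\alpha}.$$

### C. A Lower Bound for All Algorithms

**Theorem 2.** Suppose Assumptions 2 and 3 hold. For all large $k$, every algorithm and every $A\in[1,R/r_k]$,
$$\sup_{F\in\mathcal F}\mathbb P\big(\|\hat x_k-x^*\|\ge Ar_k\big)\ge cA^{-\alpha^*}.$$

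Taking $A=1$ shows that no algorithm improves on the rate in Theorem 1 by more than a factor of order $\log^{2\nu}k$. Taking $A=R/r_k$ shows that even an error of constant size occurs with probability at least a negative power of $k$. This remains true when $b$ is large.

### D. A Matching Algorithm

**Theorem 3.** Suppose Assumptions 1–3 hold with $\nu<1/2$. There is $\varepsilon>0$ such that the algorithm of Section IV-C satisfies, for all $k\ge2$ and $A\ge1$,
$$\mathbb E\|\hat x_k-x^*\|\le Cr_k,\qquad \mathbb P\big(\|\hat x_k-x^*\|\ge Ar_k\big)\le CA^{-\alpha^*}+Ck^{-\varepsilon}A^{-1}.$$

Theorems 2 and 3 match for $A$ up to a positive power of $k$. Hence there are $\varepsilon',\rho_0>0$ such that the optimal error at confidence $1-\rho$ has order $r_k\rho^{-1/\alpha^*}$, uniformly for $k^{-\varepsilon'}\le\rho\le\rho_0$.

### E. The Minimax Rate

**Theorem 4.** Suppose Assumptions 2 and 3 hold.

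a) If $b<1/2+1/\alpha$, then $\mathcal R_k\asymp(k\log^2k)^{-\nu}$.

b) If $b\ge1/2+1/\alpha$, then $\mathcal R_k\le Ck^{-1/2}$. This order is optimal if $f$ has finite Fisher information.

The polynomial exponent does not depend on the analyticity in Assumption 3.

**Theorem 5.** Replace Assumption 3b) by the following condition. For large $j$, $a_j=a(j)$, where $a$ is positive and smooth and $t^la^{(l)}(t)/a(t)\to l!\binom{-b}{l}$ as $t\to\infty$, for every $l\ge1$. If $0<\nu<1/2$, then $\mathcal R_k=k^{-\nu+o(1)}$.

## IV. Proof Outlines

We work with one coordinate and a window of times $0,\dots,n-1$. The innovation $\xi_{-t}$ enters this window through the vector
$$a^t=(a_t,\dots,a_{t+n-1}).$$

### A. Why Does Clipping Fail?

A large innovation inside the window can be found by inverting the filter, and then removed. The obstruction comes from large innovations that occurred before the first query. Together they create a smooth trend of size $n^{-\nu}$, which resembles a change in $F$.

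Separating this trend from a constant is an extrapolation problem. Since the data are accurate to a power of $n$, we can use polynomials of degree $m\asymp\log n$. Near the end of an interval, such polynomials resolve distances of order $m^{-2}$. In the variable $n/t$, this corresponds to innovations of age at most $nm^2$. Older innovations contribute $(nm^2)^{-\nu}\asymp r_n$.

Both bounds use the following Jackson-type kernel [17], where $T_m$ is the Chebyshev polynomial:
$$q(y)=\Big(\frac{1-T_m(1-2y)}{2m^2y}\Big)^4,\qquad q(\sin^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^8.$$
It has degree $4m-4$, and its coefficients are bounded by $C^m$ by Cauchy's estimate. Moreover,
$$q(0)=1,\qquad 0\le q(y)\le\min\{1,(m^2y)^{-4}\}\quad\text{on }[0,1].\tag{1}$$

### B. Proof Technique for the Lower Bound

For a finite set $I$ of positive integers, let $\eta^\circ\in\mathbb R^n$ be the noise in the window with the terms $\xi_{-t}a^t$, $t\in I$, deleted. The first lemma hides a shift of $\eta^\circ$ by adjusting a few large past innovations. Innovations inside the window absorb what is left.

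**Lemma 1.** There are constants $B,c_1>0$ with the following property. Let $J_1,\dots,J_M$ be disjoint finite sets of positive integers that do not meet $I$, and let $s_1,\dots,s_M\ge s_0$. Let $\mathcal W$ be the set of $w\in\mathbb R^n$ such that $\|w\|_\infty\le B$ and each $J_i$ contains some $t_i$ with $|\langle w,a^{t_i}\rangle|\le1/s_i$. Then, for every $v\in\mathbb R^n$,
$$\mathrm{TV}(\eta^\circ,\eta^\circ+v)\le\sum_ie^{-c_1|J_i|s_i^{-\alpha}}+\sup_{w\in\mathcal W}\langle w,v\rangle.$$

We place the $J_i$ on a Chebyshev grid. A trend is then hard to detect whenever its level, slope and curvature are small.

**Lemma 2.** Let $n$ be large, $m=\lceil2\log_2n\rceil$ and $N=nm^2$. There is a constant $C_*$ such that, if $I\subset[C_*N,\infty)$ and $v=\gamma_0\mathbf 1+\sum_{t\in I}\gamma_ta^t/g_t$, then
$$\mathrm{TV}(\eta^\circ,\eta^\circ+v)\le\frac14+CN^\nu\bigg(\Big|\gamma_0+\sum_{t\in I}\gamma_t\Big|+\Big|\sum_{t\in I}\gamma_t\frac Nt\Big|+\sum_{t\in I}|\gamma_t|\frac{N^2}{t^2}\bigg)+\frac Cn\sum_{t\in I}|\gamma_t|.$$

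To prove Theorem 2, we compare two pasts, each with one exceptional innovation of age about $N\sqrt A$. Their trends have the same slope, but their levels differ by order $Ar_n$. Such pasts have probability of order $A^{-\alpha^*}$.

### C. Proof Technique for the Upper Bound

The algorithm runs in epochs. Put $\lambda_1=(1+\lambda)/2$ and $x^{(0)}=0$. Epoch $e$ queries the point $x^{(e)}$ for $n_e=\lceil n_0\lambda_1^{-e}\rceil$ steps, where $n_0$ is a large constant. It forms a coordinatewise estimate $\hat\theta^{(e)}$ of $F(x^{(e)})$ and sets
$$x^{(e+1)}=\mathrm{clip}_R\big(x^{(e)}-\zeta\hat\theta^{(e)}\big).\tag{2}$$
The estimate $\hat x_k$ is the current query point.

Fix one coordinate and an epoch of length $n$, and shift time so that the epoch starts at $0$. The observations are
$$Y=\theta\mathbf 1+P+a*\xi,\qquad P=\sum_{t\ge1}\xi_{-t}a^t,\qquad \xi=(\xi_0,\dots,\xi_{n-1}).$$
Here $\theta$ is the chosen coordinate of $F(x^{(e)})$. We have $|\theta|\le2LR\sqrt d$, and $(\theta,P)$ is independent of $\xi$. We estimate $\theta$ in three steps.

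**1) Removing current innovations.** We invert the filter, clip, and apply the filter again:
$$\tilde Y=a*\Big(\mathrm{clip}_\tau(\bar a*Y)-\mathbb E[\mathrm{clip}_\tau(\xi_0)]\,\mathbf 1\Big).$$

**Lemma 3.** Let $\bar\nu=\min\{\nu,1/2\}$ and $\sigma_n=\sum_{j<n}|a_j|$. For $\tau\ge8LR\sqrt d\,\|\bar a\|_1$ and any deterministic $w$,
$$\mathbb E\big|\langle w,\tilde Y-\theta\mathbf 1-P\rangle\big|\le Cn\|w\|_\infty\sigma_n\Big(\tau^{1-\alpha/2}n^{-1/2}+\tau^{-\alpha}(n^{-\bar\nu}+\mathbb E|\theta|)+\tau^{1-\alpha}n^{-\alpha\bar\nu}\Big),$$
where $C$ does not depend on $\tau$. If $\nu<1/2$, there are $\gamma,\varepsilon_0>0$ such that, for $\tau=n^\gamma$, the right side is at most
$$Cn^{1-\varepsilon_0}\|w\|_\infty\,(n^{-\nu}+\mathbb E|\theta|).$$

**2) Extrapolating.** The factor $n^{-\varepsilon_0}$ lets us use large oscillating weights, which cancel the recent past. Let $\kappa=\lim_t t^ba_t$, which exists by Lemma 7, and let $y_t=n/(n+2t)$.

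**Lemma 4.** Let $b<2$, let $n$ be large and let $m\ge1$. For $l=0,1,2$, there is $w^{(l)}\in\mathbb R^n$ such that $\langle w^{(l)},\mathbf 1\rangle=1_{\{l=0\}}$, $n\|w^{(l)}\|_\infty\le C^m$ and, for all $t\ge1$,
$$\langle w^{(l)},a^t\rangle=\kappa\,(t+n/2)^{-b}\Big(q(y_t)(m^2y_t)^l+\mathcal O(2^{-m}+C^m/n)\Big).$$

Take $\tau=n^\gamma$, $m=\lceil\varepsilon_1\log n\rceil$ and $N=nm^2$, and put $\hat\theta_l=\langle w^{(l)},\tilde Y\rangle$.

**3) Correcting for one exceptional innovation.** A single past innovation contributes approximately a geometric progression to $(\hat\theta_0,\hat\theta_1,\hat\theta_2)$. Its first term can be recovered from the other two. We therefore use
$$\hat\theta=\hat\theta_0-\mathrm{clip}_{n^{\varepsilon_2}N^{-\nu}}\bigg(\frac{\hat\theta_1^2}{\hat\theta_2}\,1_{\{|\hat\theta_2|\ge N^{-\nu}\}}\bigg).\tag{3}$$
The constants $\varepsilon_1,\varepsilon_2>0$ are fixed in Appendix II-C. The next lemma shows that this correction raises the tail exponent from $\alpha$ to $\alpha^*$.

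**Lemma 5.** Let $0<\nu<1/2$. Suppose $\phi_t\in\mathbb R$ and $z_t>0$ satisfy
$$\sum_t|\phi_t|^\alpha(1+z_t)^{2\alpha}\le C,\qquad \sum_{t:\,z_t\le z}|\phi_t|^\alpha\le Cz^{\alpha\nu}\quad\text{for all }z>0.\tag{4}$$
Put $S_l=\sum_t\phi_tz_t^l\xi_{-t}$ for $l=0,1,2$. For $M\in\mathbb R^3$, let $\Psi(M)=M_0-(M_1^2/M_2)1_{\{|M_2|\ge1\}}$. Then $\Xi=\sup_{\|\delta\|_\infty\le1}|\Psi(S+\delta)|$ satisfies
$$\mathbb P(\Xi>A)\le CA^{-\alpha^*}\qquad\text{for all }A\ge1.$$

## V. Applications

### A. SGD for Strongly Convex Optimization

The hard operators in Theorem 2 are gradients of quadratics. Both bounds therefore apply to $\mu$-strongly convex, $L$-smooth minimization. For $\nu<1/2$, the optimal objective gap at confidence $1-\rho$ has order $r_k^2\rho^{-2/\alpha^*}$, in the range of $\rho$ given above.

As an example, take symmetric $3/2$-stable innovations. Without memory, distance $k^{-1/2}$ to the minimizer is attainable. With differencing order $0.1$, the optimal distance is $(k\log^2k)^{-7/30}$.

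### B. Gradient Play in Strongly Monotone Games

Let $F$ be the negative of the players' stacked payoff gradients. All operations in (2) and (3) act coordinatewise, so each player can run the algorithm from their own feedback and a shared clock. The hard operators come from games with separable quadratic payoffs. Hence a central planner who sees all the feedback cannot improve on the order of this decentralized guarantee.

## VI. Conclusion & Future Work

Under long memory, the polynomial cost of heavy tails is a property of the problem, and it is caused by the unobserved past. The best possible modification of SA gains a factor $\log^{2\nu}k$ in accuracy and raises the tail exponent to $\alpha(1+\nu/2)$.

Several questions remain. Our algorithm uses the filter, the index $\alpha$ and a centering constant, which vanishes for symmetric innovations. We have not treated adaptation to these quantities. We have not optimized the dependence on dimension or conditioning, and the logarithmic gain may require very large $k$. The optimal tail is open for $A$ beyond a small power of $k$, and for $\nu\ge1/2$.

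## Appendix I. Proofs from Section IV

### A. Proof for Lemma 1

By Assumption 2, $f\ge c_1s^{-\alpha}\cdot s^{-1}1_{[s,2s]}$ for $s\ge s_0$. For $t\in J_i$, we may therefore generate $\xi_{-t}$ as follows. Mark $t$ with probability $c_1s_i^{-\alpha}$. If $t$ is marked, draw $\xi_{-t}$ uniformly from $[s_i,2s_i]$, and otherwise draw it from the residual law.

The first term in the lemma bounds the probability that some $J_i$ has no mark. Condition on a pattern of marks in which each $J_i$ has a marked element $t_i$. The innovations remain independent.

Given $h\in\mathbb R^M$, add $h_i$ to $\xi_{-t_i}$, and add $\bar a*(v-\sum_ih_ia^{t_i})$ to $(\xi_0,\dots,\xi_{n-1})$. This changes $\eta^\circ$ by exactly $v$. If $V$ is the total variation of $f$, then $\int|f(x+u)-f(x)|\,dx\le V|u|$. With $B=V\|\bar a\|_1$, the conditional distance is thus at most
$$\sum_i\frac{|h_i|}{s_i}+B\Big\|v-\sum_ih_ia^{t_i}\Big\|_1.$$
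By linear programming duality, the minimum over $h$ equals
$$\max\big\{\langle w,v\rangle:\ \|w\|_\infty\le B,\ |\langle w,a^{t_i}\rangle|\le1/s_i\text{ for all }i\big\}.$$
Averaging over the marks proves the lemma. ∎

### B. Proof for Lemma 2

We use two classical inequalities [17]. Bernstein's inequality gives $\|Q'\|_\infty\le D\|Q\|_\infty$ for trigonometric polynomials of degree $D$. Markov's inequality gives $\|Q'\|_\infty\le2D^2\|Q\|_\infty$ for algebraic polynomials of degree $D$ on $[0,1]$.

*The grid.* Let $M=32m$ and $h=\pi/(2M)$. For $1\le i\le M$, let $J_i$ consist of the integers $t$ with
$$\sin^2\big((i-\tfrac12)h\big)<\frac{4n}{t}\le\sin^2(ih).$$
These sets are disjoint and lie in $[4n,C_*N)$ for some constant $C_*\ge256$. The real interval defining $J_i$ has length
$$4n\,\frac{\sin(h/2)\,\sin((2i-\frac12)h)}{\sin^2(ih)\,\sin^2((i-\frac12)h)}\ \ge\ \frac{4n\sin^2(h/2)}{(ih)^4}\ \ge\ \frac{cN}{i^4}.$$
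This tends to infinity uniformly in $i\le M$, so $|J_i|\ge cN/i^4$.

Set $s_i=(c_1|J_i|/(2i))^{1/\alpha}\ge c(N/i^5)^{1/\alpha}$, which exceeds $s_0$ for large $n$. The first term in Lemma 1 is then at most $\sum_{i\ge1}e^{-2i}<1/4$.

*A polynomial bound.* Let $w\in\mathcal W$. Lemma 7b) gives a polynomial $p$ of degree at most $m$ with
$$p(0)=\langle w,\mathbf 1\rangle,\qquad \big|\langle w,a^t\rangle/g_t-p(4n/t)\big|\le C/n\quad(t\ge4n).\tag{5}$$
At the point $u_i=4n/t_i$ we obtain
$$|p(u_i)|\le CN^b/s_i+C/n\le CN^\nu i^5.$$
Since $u_i\ge ci^2/m^2$, (1) gives $q(u_i)\le Ci^{-8}$. Thus $Q=pq$ satisfies $|Q(u_i)|\le CN^\nu$ for every $i$.

The function $Q(\sin^2\vartheta)$ is a trigonometric polynomial of degree at most $10m$. Every $\vartheta\in[0,\pi/2]$ is within $h$ of some $\arcsin\sqrt{u_i}$, and $10mh<1/2$. By Bernstein's inequality,
$$\max_{[0,1]}|Q|\le2\max_i|Q(u_i)|\le CN^\nu.$$

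*Expansion at zero.* For $j\le2$, Markov's inequality gives $|Q^{(j)}|\le Cm^{2j}N^\nu$ and $|q^{(j)}|\le Cm^{2j}$ on $[0,1]$. It also gives $q\ge1/2$ on $[0,1/(64m^2)]$. On this shorter interval, $p=Q/q$ therefore satisfies $|p^{(j)}|\le Cm^{2j}N^\nu$ for $j\le2$.

The interval contains $4n/t$ for every $t\in I$. By (5),
$$\langle w,v\rangle=\gamma_0p(0)+\sum_{t\in I}\gamma_tp(4n/t)+\mathcal O\Big(\frac1n\sum_{t\in I}|\gamma_t|\Big).$$
Expand $p$ to first order at $0$, use $m^2\cdot4n/t=4N/t$, and apply Lemma 1. ∎

### C. Proof for Lemma 3

We use the weak norm $\|\cdot\|_{(\alpha)}$ of Appendix III. Put $T=\bar a*P$ and $D=\theta\,\bar a*\mathbf 1+T$. Then $\bar a*Y=\xi+D$, and $D$ is independent of $\xi$.

Let $v_j=\sum_{k=j}^{n-1}w_ka_{k-j}$, so that $|v_j|\le\|w\|_\infty\sigma_n$. We have
$$\langle w,\tilde Y-\theta\mathbf 1-P\rangle=\sum_jv_j\big(\mathrm{clip}_\tau(\xi_j)-\mathbb E\,\mathrm{clip}_\tau(\xi_j)\big)+\sum_jv_je_j,$$
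where $e_j=\mathrm{clip}_\tau(\xi_j+D_j)-\mathrm{clip}_\tau(\xi_j)-D_j$. The first sum has variance at most $C\|v\|_2^2\tau^{2-\alpha}$, which gives the first term of the bound.

Always $|e_j|\le|D_j|$, and $e_j=0$ if both $|\xi_j|$ and $|D_j|$ are at most $\tau/2$. The condition on $\tau$ gives $|D_j-T_j|\le\tau/4$. Hence
$$\mathbb E|e_j|\le C\tau^{-\alpha}\mathbb E|D_j|+2\,\mathbb E\big[|T_j|1_{\{|T_j|>\tau/4\}}\big]\le C\tau^{-\alpha}\big(\mathbb E|\theta|+\|T_j\|_{(\alpha)}\big)+C\tau^{1-\alpha}\|T_j\|_{(\alpha)}^\alpha.$$

By Lemmas 6a) and 7a), $\|P_k\|_{(\alpha)}\le C(k+1)^{-\bar\nu}$. Since $\bar a\in\ell^1$ and $\alpha\bar\nu<1$, the triangle inequality and Young's convolution inequality give
$$\sum_{j<n}\|T_j\|_{(\alpha)}\le Cn^{1-\bar\nu},\qquad \sum_{j<n}\|T_j\|_{(\alpha)}^\alpha\le Cn^{1-\alpha\bar\nu}.$$
This proves the first claim.

For the second, let $s=\max\{1-b,0\}$, so that $\sigma_n\le Cn^s\log n$. It suffices to find $\gamma>0$ with
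$$s+\gamma(1-\alpha/2)<1/2-\nu,\qquad s<\alpha\gamma,\qquad s<(\alpha-1)(\gamma+\nu).$$
If $b\ge1$, every small $\gamma$ works. If $b<1$, the choice $\gamma=1/\alpha$ gives equality in the first condition, and reduces the other two to $b>0$ and $\alpha b>1$. A slightly smaller $\gamma$ satisfies all three. ∎

### D. Proof for Lemma 4

Write $Q(y)=q(y)(m^2y)^l=\sum_jQ_jy^j$. Then $|Q_j|\le C^m$, and $Q_j=0$ for $j>4m$. For $j\ge1$ we have $b/j\le|\binom{-b}j|\le j+1$.

Fix $h\in(0,1/2]$, and define a linear functional on polynomials by $\Lambda(x^j)=h^{-j}Q_j/\binom{-b}j$. Let $L_i$ be the orthonormal Legendre polynomials on $[-1,1]$. The absolute values of the coefficients of $L_i$ sum to at most $C^i$. Define
$$\omega(x)=\frac1h\,1_{\{|x|\le h\}}\sum_{i=0}^{5m}\Lambda(L_i)\,L_i(x/h).$$
By orthonormality, $\int\omega(x)x^j\,dx=Q_j/\binom{-b}j$ for $j\le5m$. Also $h\|\omega\|_\infty\le C^mh^{-4m}$, with $C$ independent of $h$.

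For $y\in[0,1]$, the binomial series gives
$$\Big|\int\omega(x)(1+yx)^{-b}dx-Q(y)\Big|\le\|\omega\|_1\sum_{j>5m}(j+1)h^j\le(Ch)^m.$$
Choose $h$ so that $Ch\le1/2$. From now on constants may depend on $h$.

Let $w_k^{(l)}$ be the integral of $\omega$ over the cell $[2k/n-1,\,2(k+1)/n-1]$. The weights sum to $Q_0=1_{\{l=0\}}$ and are bounded by $C^m/n$.

If $x$ lies in cell $k$ and $|x|\le h$, then $k+t=(t+n/2)(1+y_tx)+\mathcal O(1)$. By Lemma 7a),
$$a_{k+t}=\kappa(t+n/2)^{-b}\big((1+y_tx)^{-b}+\mathcal O(1/n)\big).$$
Integrating against $\omega$ and summing over $k$ proves the claim. ∎

### E. Proof for Lemma 5

It suffices to prove $\mathbb P(\Xi>C'A)\le CA^{-\alpha^*}$ for a large constant $C'\ge5$. Let $K\ge1$ be a constant for which Lemma 6b) holds for both $S_0$ and $S_1$. Note that $\alpha^*<5\alpha/4$.

*Case 1: $|S_1|\le K\sqrt A$.* Here $\Xi\le|S_0|+1+(K+1)^2A$, so $\Xi>C'A$ forces $|S_0|>KA$. Outside an event of probability $CA^{-3\alpha}$, some $t$ then has $|\phi_t\xi_{-t}|>A$.

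By (4), the indices with $z_t\le2K/\sqrt A$ contribute probability at most $CA^{-\alpha}A^{-\alpha\nu/2}$. For any other index, we must also have $|S_1-\phi_tz_t\xi_{-t}|>K\sqrt A$. This event is independent of $\xi_{-t}$, and has probability at most $CA^{-\alpha/2}$ by Lemma 6a). These indices contribute at most $CA^{-3\alpha/2}$.

*Case 2: $|S_1|>K\sqrt A$.* Outside an event of probability $CA^{-3\alpha/2}$, some term $X=\phi_tz_t\xi_{-t}$ has $|X|>\sqrt A$. Fix $t$, and put
$$z=z_t,\qquad u_t=u=\sqrt A\min\{z,1\},\qquad H=1+\max_{l\le2}|S_l-Xz^{l-1}|.$$
The variable $H$ is independent of $X$, and $\mathbb P(H>x)\le Cx^{-\alpha}$.

For $M=S+\delta$ with $\|\delta\|_\infty\le1$, write $M_l=Xz^{l-1}+E_l$, where $|E_l|\le H$. Substituting $M_1=M_2/z+(E_1-E_2/z)$ gives
$$M_0-\frac{M_1^2}{M_2}=E_0-\frac{2E_1}z+\frac{E_2}{z^2}-\frac{(E_1-E_2/z)^2}{M_2}.$$
The right side is at most $4AH/u^2+4AH^2/(u^2|M_2|)$ in absolute value. Hence $|\Psi(M)|\le5A$ whenever
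$$H\le u^2\quad\text{and}\quad|M_2|\ge\max\{1,4H^2/u^2\}.$$
If $|X|>\sqrt A$ and $H<u/2$, both conditions hold, because $u>2$ and $|M_2|\ge u-H>1$.

Therefore the event $\{|X|>\sqrt A,\ \Xi>5A\}$ implies
$$H>u^2\qquad\text{or}\qquad|S_2|\le8H^2/u^2.$$

Condition on all innovations except $\xi_{-t}$. The first alternative gives $H^2\ge u^3$, since $H\ge1$. The second confines $X$ to an interval of length at most $16\sqrt A\,H^2/u^3$. On $|x|>\sqrt A$, the density of $X$ is at most $C|\phi_tz_t|^\alpha A^{-(1+\alpha)/2}$, and its total mass is at most $C|\phi_tz_t|^\alpha A^{-\alpha/2}$. In both cases the conditional probability of the event is at most
$$C|\phi_tz_t|^\alpha A^{-\alpha/2}\min\{1,H^2/u^3\}.$$

Since $\alpha<2$, the expectation of the minimum is at most $C\min\{1,u^{-3\alpha/2}\}$. It remains to bound
$$A^{-\alpha/2}\sum_t|\phi_tz_t|^\alpha\min\{1,u_t^{-3\alpha/2}\}.$$
We use (4) on three ranges.

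- The terms with $z_t\le A^{-1/2}$ give at most $CA^{-\alpha^*}$.
- The terms with $z_t>1$ give at most $CA^{-5\alpha/4}$.
- A dyadic range $z_t\asymp z$ between these gives at most $CA^{-5\alpha/4}z^{\alpha(\nu-1/2)}$. Since $\nu<1/2$, the sum over ranges is dominated by $z=A^{-1/2}$, and is at most $CA^{-\alpha^*}$. ∎

## Appendix II. Proofs for Theorems 1–5

### A. Proof for Theorem 1

We follow [1]. Put $\tilde\beta_k=\beta/(\zeta(k+K_0))\le1$, $U_0=0$ and $U_{k+1}=(1-\tilde\beta_k)U_k-\zeta\tilde\beta_k\eta_k$. The contraction property shows that $z_k=x_k-U_k$ satisfies
$$\|z_{k+1}-x^*\|\le\big(1-(1-\lambda)\tilde\beta_k\big)\|z_k-x^*\|+\tilde\beta_k\|U_k\|.$$
The stepsize condition gives $\prod_{j=i+1}^{k-1}(1-(1-\lambda)\tilde\beta_j)\le(i+K_0)/k$. Consequently,
$$\|x_k-x^*\|\le\|U_k\|+\frac Ck\Big(1+\sum_{i<k}\|U_i\|\Big).$$

The same product bound shows that each $\eta_i$ has weight at most $C/k$ in $U_k$. Since $b<1$, the coefficient of $\xi_j$ in $U_k$ is at most $Ck^{-b}$ for $|j|\le k$, and at most $C|j|^{-b}$ for $j<-k$. Lemma 6a) gives $\|U_k\|_{(\alpha)}\le Ck^{-\nu}$. The triangle inequality for $\|\cdot\|_{(\alpha)}$ completes the proof. ∎

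### B. Proof for Theorem 2

*Reduction to a shift.* Let $n=k$, and consider $F_\pm(x)=\mu x\pm(\Delta/2)e_1$ with $0<\Delta\le2\mu R$. Both operators belong to $\mathcal F$.

Subtracting the known term $\mu x_i$ from each observation leaves $\eta_i\pm(\Delta/2)e_1$. The output is the same function of this sequence and the seed under both operators. Let $\eta\in\mathbb R^n$ denote the first coordinate of the noise, which is independent of the others. The two zeros are $\Delta/\mu$ apart, so
$$\max_\pm\mathbb P\Big(\|\hat x_n-x^*\|\ge\frac\Delta{2\mu}\Big)\ge\frac12\big(1-\mathrm{TV}(\eta,\eta+\Delta\mathbf 1)\big).\tag{6}$$

Take $m,N$ as in Lemma 2 and $\Delta=2\mu Ar_n\asymp AN^{-\nu}$. Let $T=\lceil K\sqrt A\,N\rceil$, where $K\ge C_*$ is a large constant, and let $I=[T,4T)\cap\mathbb Z$.

*Two pasts.* Choose $s_*=CT^{1/\alpha}$ so that $3T\,\mathbb P(|\xi_0|>s_*)\le1/2$. Let $(\xi'_j)_{j\in I}$ be independent innovations, each conditioned on having absolute value at most $s_*$. Independently, draw an integer $t$ uniformly from $[T,2T)$ and a real $\ell$ uniformly from $[\Delta,2\Delta]$. Put
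$$t'=\lfloor t(1+\Delta/\ell)\rfloor\in I\setminus\{t\}.$$
Form $\xi^{(1)}$ from $\xi'$ by replacing entry $t$ with $\ell/g_t$. Form $\xi^{(2)}$ from $\xi'$ by replacing entry $t'$ with $(\ell+\Delta)/g_{t'}$.

For fixed $\ell$, the map $t\mapsto t'$ is injective. Hence both $(t,\ell)$ and $(t',\ell+\Delta)$ have density at most $1/(T\Delta)$ with respect to counting measure times Lebesgue measure.

The inserted values have order $\Delta T^b\ge cK^\nu T^{1/\alpha}$. For large $K$ they exceed $s_*$ and $s_0$, so the position of the inserted entry can be read from the vector. At a point $x$ of the support with inserted position $j$, the density of $\xi^{(i)}$ is therefore at most
$$\frac{2g_j}{T\Delta}\prod_{j'\ne j}f(x_{j'}).$$
At the same point, $f(x_j)\ge c(g_j/\Delta)^{1+\alpha}$. Thus, for $i=1,2$, the law of $(\xi_{-j})_{j\in I}$ dominates $p_*$ times the law of $\xi^{(i)}$, where
$$p_*=cT^{1-\alpha b}\Delta^{-\alpha}\ge cK^{-\alpha\nu}A^{-\alpha^*}.$$

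Let $\eta^{(i)}=\eta^\circ+\sum_{j\in I}\xi_j^{(i)}a^j$, with $\eta^\circ$ independent of this construction. The quantity $1-\mathrm{TV}$ is the mass of the minimum of two laws, so
$$1-\mathrm{TV}(\eta+\Delta\mathbf 1,\eta)\ge p_*\big(1-\mathrm{TV}(\eta^{(1)}+\Delta\mathbf 1,\eta^{(2)})\big).\tag{7}$$

*Comparison of the pasts.* Condition on $(\xi',t,\ell)$. The difference $\eta^{(2)}-\eta^{(1)}-\Delta\mathbf 1$ has the form in Lemma 2, with
$$\gamma_0=-\Delta,\qquad\gamma_t=-\ell+g_t\xi'_t,\qquad\gamma_{t'}=\ell+\Delta-g_{t'}\xi'_{t'}.$$
Since $\mathbb E|\xi'_j|\le C$, the terms involving $\xi'$ contribute at most $CN^\nu T^{-b}\le CN^{-1/\alpha}$ in expectation. The remaining terms contribute as follows.

- The level term is zero.
- The slope term is at most $CN^{\nu+1}\Delta/T^2\le C/N$, since only the rounding of $t'$ matters.
- The curvature term is at most $CN^\nu\Delta N^2/T^2\le C/K^2$.
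- The final term is at most $C\Delta/n\le C/n$.

Choose $K$ large and then $n$ large. The distance on the right of (7) is at most $1/2$, uniformly in $A$. Combining (6) and (7) proves the theorem. ∎

### C. Proof for Theorem 3

*One epoch.* Choose $\varepsilon_1$ so small that the factor $C^m$ in Lemma 4 is $\mathcal O(n^{\min\{\varepsilon_0,1\}/2})$. Put
$$\phi_t=\kappa N^\nu(t+n/2)^{-b}q(y_t),\qquad z_t=m^2y_t=\frac N{n+2t}.$$

We check (4). Its second condition follows from $q\le1$, by summing over $t+n/2\ge N/(2z)$. This also bounds the part of the first sum with $z_t\le1$. At most $N$ indices have $z_t>1$. For these, (1) and $b<2$ give
$$|\phi_t|z_t^2\le CN^{-1/\alpha}z_t^{b-2}\le CN^{-1/\alpha}.$$
So (4) holds.

Let $S$ and $\Xi$ be as in Lemma 5. Define $M_l=N^\nu(\hat\theta_l-\theta1_{\{l=0\}})$ and $\delta=M-S$. Lemmas 3, 4 and 6a) give
$$\mathbb E\|\delta\|_\infty\le CN^\nu\Big(n^{-\varepsilon_0/2}(n^{-\nu}+\mathbb E|\theta|)+(2^{-m}+n^{-1/2})n^{-\nu}\Big)\le Cn^{-2\varepsilon_2}\big(1+N^\nu\mathbb E|\theta|\big)$$
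for some $\varepsilon_2\in(0,1/2)$. This fixes $\varepsilon_2$.

Let $G=n^{\varepsilon_2}$. By (3), $N^\nu(\hat\theta-\theta)=M_0-\mathrm{clip}_G(M_0-\Psi(M))$. Therefore
$$N^\nu|\hat\theta-\theta|\le(|M_0|-G)_++\min\{|\Psi(M)|,2G\}\le\Xi+(|S_0|-G)_++3G\|\delta\|_\infty.$$
Also $\mathbb E(|S_0|-G)_+\le CG^{1-\alpha}$ and $N^{-\nu}\asymp r_n$.

Put $\varepsilon=(\alpha-1)\varepsilon_2$ and $D_e=\|x^{(e)}-x^*\|$. Summing over coordinates gives nonnegative variables $\Xi_e,Z_e$ such that
$$\|\hat\theta^{(e)}-F(x^{(e)})\|\le r_{n_e}\Xi_e+Z_e,\qquad\|\Xi_e\|_{(\alpha^*)}\le C,\qquad\mathbb EZ_e\le Cn_e^{-\varepsilon}(r_{n_e}+\mathbb ED_e).\tag{8}$$
The constants in (8) do not depend on $n_0$.

*All epochs.* The cube $[-R,R]^d$ contains $x^*$, so (2) gives
$$D_{e+1}\le\lambda D_e+\zeta\|\hat\theta^{(e)}-F(x^{(e)})\|.\tag{9}$$

Let $\chi(n)=n^{-s}\log^{-s'}n$, with $0<s<1$ and $s'\ge0$. We have $\lambda_1^{e-i}\le2n_i/n_e$, and $n_i\chi(n_i)$ eventually grows geometrically in $i$. Hence
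$$\lambda_1^e+\sum_{i<e}\lambda_1^{e-1-i}\chi(n_i)\le C\chi(n_e).\tag{10}$$

For large $n_0$, (8) and (9) yield $\mathbb ED_{e+1}\le\lambda_1\mathbb ED_e+Cr_{n_e}$. By (10), $\mathbb ED_e\le Cr_{n_e}$. It follows that $\mathbb EZ_e\le Cn_e^{-\varepsilon}r_{n_e}$.

Unrolling (9) pathwise gives
$$D_e\le\zeta\sum_{i<e}\lambda_1^{e-1-i}r_{n_i}\Xi_i+\Big(R\lambda_1^e+\zeta\sum_{i<e}\lambda_1^{e-1-i}Z_i\Big).$$
By (10), the first term has $\|\cdot\|_{(\alpha^*)}$-norm at most $Cr_{n_e}$, and the second has mean at most $Cn_e^{-\varepsilon}r_{n_e}$. Apply Markov's inequality to the second term. Since $k\asymp n_e$ for $k\ge2$ in epoch $e$, both claims follow. ∎

### D. Proof for Theorem 4

Part a) follows from Theorem 3 and Theorem 2 with $A=1$.

For b), we have $b>1$, so $\sigma_n\le C$. Run (2) with $\hat\theta=n^{-1}\sum_k\tilde Y_k$ and a constant threshold $\tau$. Since $\mathbb E|P_k|\le C(k+1)^{-1/2}$, Lemma 3 gives
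$$\mathbb E|\hat\theta-\theta|\le C_\tau n^{-1/2}+C\tau^{-\alpha}\mathbb E|\theta|.$$
For large $\tau$, (9) yields $\mathbb ED_{e+1}\le\lambda_1\mathbb ED_e+Cn_e^{-1/2}$. The upper bound follows from (10).

For the lower bound, adding $\Delta\,\bar a*\mathbf 1$ to $(\xi_0,\dots,\xi_{n-1})$ shifts the noise by $\Delta\mathbf 1$. Each innovation moves by at most $\Delta\|\bar a\|_1$. Finite Fisher information gives $\int(\sqrt{f(x+u)}-\sqrt{f(x)})^2dx\le Cu^2$. Squared Hellinger distance is subadditive over products, so $\mathrm{TV}(\eta,\eta+\Delta\mathbf 1)\le C\Delta\sqrt n$. Apply (6) with $\Delta=cn^{-1/2}$. ∎

### E. Proof for Theorem 5

The hypothesis with $l=1$ gives $a(t)=t^{-b+o(1)}$, and $a(xt)/a(t)\to x^{-b}$ locally uniformly in $x>0$.

*Upper bound.* Fix $b'\in(1/\alpha,b)$ and put $\nu'=b'-1/\alpha$. The proof of Lemma 3 uses only invertibility and a power-law upper bound on $|a_j|$, so it applies with $b'$. With $\tau=n^\gamma$ and uniform weights,
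$$\mathbb E|\hat\theta-\theta|\le Cn^{-\nu'}+o(1)\,\mathbb E|\theta|.$$
Then (9) and (10) give $\mathcal R_k\le Ck^{-\nu'}$.

*Lower bound.* Lemma 1 does not use Assumption 3b). Fix $\epsilon>0$ and an integer $M\ge1/\epsilon$. Apply the lemma with $I=\emptyset$ and
$$T=\lceil n^{1+\epsilon}\rceil,\qquad J_i=[2iT,(2i+1)T)\cap\mathbb Z,\qquad s_i=\big(c_1T/\log(4M)\big)^{1/\alpha}.$$
Its first term equals $1/4$.

For $w\in\mathcal W$, put $\mu_l=\sum_kw_k(k/T)^l/l!$. Since $n(n/T)^M\le1$, Taylor's theorem gives
$$\frac{\langle w,a^{t_i}\rangle}{a(T)}=\sum_{l<M}\mu_l\,\frac{T^la^{(l)}(t_i)}{a(T)}+\mathcal O(1).$$
The coefficient matrix is within $o(1)$ of $\big(l!\binom{-b}l(t_i/T)^{-b-l}\big)_{i,l}$. This is a rescaled Vandermonde matrix with separated nodes $T/t_i$, so its inverse is bounded uniformly in the $t_i$. Hence
$$|\langle w,\mathbf 1\rangle|=|\mu_0|\le C\big(1+T^{-1/\alpha}/a(T)\big)=T^{\nu+o(1)}.$$
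Lemma 1 and (6) give $\mathcal R_n\ge n^{-(1+\epsilon)\nu-o(1)}$. Let $\epsilon\downarrow0$ and $b'\uparrow b$. ∎

## Appendix III. Auxiliary Lemmas

For $s>1$, define the weak-$L^s$ norm
$$\|X\|_{(s)}=\sup_{E:\,\mathbb P(E)>0}\mathbb P(E)^{1/s-1}\,\mathbb E\big[\|X\|1_E\big].$$
It is equivalent to $\sup_{x>0}x\,\mathbb P(\|X\|>x)^{1/s}$. The definition gives
$$\mathbb E\|X\|\le\|X\|_{(s)},\qquad\mathbb E\big[\|X\|1_{\{\|X\|>x\}}\big]\le\|X\|_{(s)}^s\,x^{1-s}.$$

The next lemma is a standard truncation estimate of Fuk–Nagaev type.

**Lemma 6.** For $\phi\in\ell^\alpha$, the series $S=\sum_t\phi_t\xi_t$ converges almost surely. Moreover:

a) $\|S\|_{(\alpha)}\le C\|\phi\|_\alpha$.

b) If $\|\phi\|_\alpha\le C$, there is a constant $K$ such that $\mathbb P\big(|S|>Kx,\ \sup_t|\phi_t\xi_t|\le x\big)\le Cx^{-3\alpha}$ for all $x\ge1$.

*Proof.* Write $\phi_t\xi_t=X_t'+X_t''$, where $X'_t=\phi_t\xi_t1_{\{|\phi_t\xi_t|\le x\}}$. Assumption 2 gives
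$$V:=\sum_t\mathbb E(X_t')^2\le C\|\phi\|_\alpha^\alpha x^{2-\alpha},\qquad\sum_t|\mathbb EX_t'|\le\sum_t\mathbb E|X_t''|\le C\|\phi\|_\alpha^\alpha x^{1-\alpha}.$$
These bounds imply convergence. For a), apply Chebyshev's inequality to the centered sum of the $X'_t$, and Markov's inequality to the centered sum of the $X''_t$.

For b), we use Bennett's inequality [19]. If independent centered terms are bounded by $B'$ and have total variance at most $V$, their sum exceeds $u$ in absolute value with probability at most $2(eV/(uB'))^{u/B'}$. Take $B'=2x$ and $u=6x$. On the event in b), $S=\sum_tX_t'$, and the mean of this sum is at most $Cx$ in absolute value. ∎

**Lemma 7.** Suppose Assumption 3b) holds.

a) For some $\kappa>0$, both $g_t$ and $a_t$ equal $\kappa t^{-b}+\mathcal O(t^{-b-1})$.

b) For large $n$, every $m\ge1$ and every $w\in\mathbb R^n$, there is a real polynomial $p$ of degree at most $m$ such that $p(0)=\langle w,\mathbf 1\rangle$ and
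$$\big|\langle w,a^t\rangle/g_t-p(4n/t)\big|\le C\|w\|_1\,(2^{-m}+e^{-cn})\qquad\text{for all integers }t\ge4n.$$

*Proof.* Consecutive ratios of $t^bg_t$ are $1+\mathcal O(t^{-2})$, which proves a) for $g_t$. For $a_t=\sum_j\psi_jg_{t-j}$, split the sum at $j=t/2$ and use the geometric decay of $\psi$.

For b), put $y=4n/t$. For $|l|\le n$,
$$\frac{g_{t+l+1}}{g_{t+l}}=\varrho\Big(\frac y{4n+ly}\Big).$$
On the complex disc $|y|\le2$, the right side is holomorphic and equals $1+\mathcal O(1/n)$. It equals $1$ at $y=0$. Multiplying at most $n$ such factors, or their reciprocals, gives $g_{t+l}/g_t=\Phi_l(y)$. Here $\Phi_l$ is holomorphic, bounded by $C$ on the disc, and satisfies $\Phi_l(0)=1$.

Since $1+t+k\le(1+t+k-j)(1+j)$ for $0\le j\le t+k$, we have
$$\sum_{n<j\le t+k}|\psi_jg_{t+k-j}|\le Ce^{-cn}g_t.$$
Thus $\langle w,a^t\rangle/g_t$ is within $C\|w\|_1e^{-cn}$ of $\Phi(4n/t)$, where
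$$\Phi=\sum_{k<n}w_k\Big(\sum_{j\le n}\psi_j\Phi_{k-j}+\sum_{j>n}\psi_j\Big).$$
We have $\Phi(0)=\langle w,\mathbf 1\rangle$ and $|\Phi|\le C\|w\|_1$ on the disc. By Cauchy's estimate, its Taylor polynomial of degree $m$ has error at most $C\|w\|_12^{-m}$ on $[0,1]$. Taking real parts of the coefficients gives $p$. ∎
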